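# QUASI-HOMOTONE ENLARGEMENTS OF DIRECTIONAL SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the moderate (Michel–Penot) subdifferential is not quasi-homotone on any infinite dimensional normed space, nor is the directionally limiting subdifferential on any infinite dimensional Asplund space. This answers two questions of Penot. We then give sharp lower bounds for their quasi-homotone enlargements. We work in dimension at least two, among positively homogeneous subdifferentials of Lipschitzian functions which have weak\* closed convex values and satisfy $\partial 0=\{0\}$ and $\partial(f+g)\subset\partial f+\partial_Cg$. The smallest quasi-homotone enlargement of the moderate subdifferential is Treiman's subdifferential. For the directionally limiting subdifferential on an Asplund space, the answer depends on the norm. It is Clarke's subdifferential if the norm is not smooth. It is the weak\* closed convex hull of the union with Treiman's subdifferential if the norm is uniformly Gâteaux differentiable. In infinite dimensions this hull is strictly smaller than Clarke's subdifferential, and it is quasi-homotone for no other norm.

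**Keywords.** Distance function; Moderate subdifferential; Quasi-homotonicity; Treiman subdifferential.

**2020 Mathematics Subject Classification.** 49J52, 46B20.

## 1. Introduction

Since Clarke's book [4], distance functions have served to pass from the analysis of functions to the geometry of sets. Penot [11] isolated a property which makes this passage reliable. A subdifferential $\partial$ is *quasi-homotone* if $\partial d_S(x)\subset\partial f(x)$ whenever $x\in S$, $f\ge d_S$ and $f=0$ on $S$. Thus no such penalty function gives sharper information than the distance itself.

The Clarke subdifferential $\partial_C$ has this property, but it is often large. The paper [13] examines two directional ways of reducing it: the moderate subdifferential $\partial_M$ of [9], and a subdifferential $\partial_{dirL}$ built on the directional limits of [2], [5], [6] (see [8] for recent calculus in Asplund spaces). It proves that Treiman's subdifferential $\partial_B$ [14] is quasi-homotone. It asks whether $\partial_M$ and $\partial_{dirL}$ are, and expects a negative answer for $\partial_M$.

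We answer both questions in the negative and we measure the loss of accuracy that a remedy entails. All functions we subdifferentiate are Lipschitzian.

1) In infinite dimensions, quasi-homotonicity and an exact Fermat rule cannot hold together for a subdifferential which is directional in a weak sense (Theorem 3.1).

2) Under the two calculus rules of Definition 2.3, a quasi-homotone subdifferential whose weak\* closed convex hull contains $\partial_M$ has a hull containing $\partial_B$ (Theorem 4.5). Hence [13, Prop. 4.6] is optimal in this class.

3) Under the same rules, on an Asplund space, a hull containing $\partial_{dirL}$ must contain $\overline{\rm co}^*(\partial_B\cup\partial_{dirL})$. In infinite dimensions this bound is attained exactly when the norm is uniformly Gâteaux differentiable (Theorem 5.3). A single corner of the unit sphere raises the bound to $\partial_C$ (Theorem 5.2). For the remaining smooth norms we do not identify the best bound.

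The closest earlier results we know are the minimality theorems of Ioffe [7] and of Mordukhovich and Shao [10]; see also [15]. They concern subdifferentials with a closedness property, or the closures of their graphs. Passing to such closures erases the differences between the notions studied here. Our bounds hold at the point itself, and they require neither closedness of the graph nor any chain rule or invariance.

We mostly follow the notation of [13]. Throughout, $X$ is a real normed space of dimension at least two, $S_X$ is its unit sphere, $B[x,r]$ is a closed ball, and $\mathcal L(X)$ is the space of Lipschitzian functions on $X$. We write $d_S=d(\cdot,S)$. A functional $z^*$ *norms* $z$ if $\|z^*\|=1$ and $z^*(z)=\|z\|$. The norm is *smooth* if every point of $S_X$ has only one norming functional. A function $h$ is *nondecreasing along* $v$ if $s\mapsto h(y+sv)$ is nondecreasing for every $y$; *nonincreasing along* $v$ is defined likewise.

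## 2. Test sequences and subdifferentials

A sequence $(x_n)\to x$ converges *directionally* if $x_n\neq x$ for large $n$ and $((x_n-x)/\|x_n-x\|)$ converges. We set
$$\Delta f(y,t,v):=t^{-1}(f(y+tv)-f(y)).$$

**Definition 2.1.** A *test sequence* at $x$ is a sequence $(x_n,t_n)$ with $(x_n)\to x$ and $(t_n)\to0_+$. Every test sequence is of type $C$. It is

- of type $B$ if $(t_n^{-1}(x_n-x))$ is bounded;
- of type $M$ if $(t_n^{-1}(x_n-x))$ converges;
- of type $dirC$ if $(x_n)\to x$ directionally and $(t_n/\|x_n-x\|)\to0$.

For each type $A$ and each $f\in\mathcal L(X)$, let $f^A(x,v)$ be the supremum of $\limsup_n\Delta f(x_n,t_n,v)$ over the test sequences of type $A$. Set
$$\partial_Af(x):=\{x^*\in X^*:x^*\le f^A(x,\cdot)\}.$$

Each type is stable under taking subsequences and under the substitution $(x_n,t_n)\mapsto(x_n+t_nw,\lambda t_n)$, where $w\in X$ and $\lambda>0$. Hence $f^A(x,\cdot)$ is sublinear and continuous, and it is the support function of $\partial_Af(x)$. The types $C$, $B$, $M$ give the Clarke, Treiman and moderate subdifferentials.

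When $X$ is an Asplund space and $f\in\mathcal L(X)$, the set $\partial_{dirL}f(x)$ of [13, Section 6] consists of the weak\* limits of sequences of Fréchet subgradients $x_n^*\in\partial_Ff(x_n)$ with $(x_n)\to x$ directionally. The next statement links the two directional approaches and gives a formula of the kind requested in [13, Question 2]. For a fixed direction in finite dimensions, such a convex hull was considered in [1].

**Proposition 2.2.** *For $f\in\mathcal L(X)$ one has $\partial_Mf(x)\subset\partial_{dirC}f(x)$. If $X$ is an Asplund space, then $\partial_{dirC}f(x)=\overline{\rm co}^*\partial_{dirL}f(x)$.*

*Proof.* Take $x=0$. Suppose that $u\notin\mathbb Rv$, $(t_n)\to0_+$ and $\Delta f(t_nu,t_n,v)>c$ for all $n$. Cutting the segment $t_n[u,u+v]$ into $n$ equal parts, we find $s_n\in[0,1]$ with
$$\Delta f(t_n(u+s_nv),t_n/n,v)>c.$$
Along a subsequence for which $(s_n)$ converges, this is a test sequence of type $dirC$. So $f^{dirC}(0,v)\ge c$. Since $f$ is Lipschitzian and $X\setminus\mathbb Rv$ is dense, we get $f^M(0,v)\le f^{dirC}(0,v)$.

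Let $X$ be an Asplund space. If $x_n^*\in\partial_Ff(x_n)$ and $(x_n)\to0$ directionally, we can choose $0<t_n<\|x_n\|/n$ with $x_n^*(v)\le\Delta f(x_n,t_n,v)+1/n$. Thus $\partial_{dirL}f(0)\subset\partial_{dirC}f(0)$.

Conversely, let $(x_n,t_n)$ be of type $dirC$ with $\Delta f(x_n,t_n,v)>c$. Lebourg's mean value theorem [4, Thm 2.3.7] gives a Clarke subgradient at a point of $[x_n,x_n+t_nv]$ whose value at $v$ exceeds $c$. In an Asplund space, $\partial_Cf$ is the weak\* closed convex hull of the limiting subdifferential [12, Thm 6.10]. So there are $y_n$ within $t_n$ of this segment and $y_n^*\in\partial_Ff(y_n)$ with $y_n^*(v)>c$. The sequence $(y_n)$ converges directionally, and balls of $X^*$ are weak\* sequentially compact. Hence some $y^*\in\partial_{dirL}f(0)$ satisfies $y^*(v)\ge c$. □

**Definition 2.3.** A *subdifferential* assigns a set $\partial f(x)\subset X^*$ to each $f\in\mathcal L(X)$ and $x\in X$. It is *admissible* if, for all $f,g\in\mathcal L(X)$, $x\in X$ and $\lambda>0$,

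(A1) $\partial0(x)=\{0\}$ and $\partial(\lambda f)(x)=\lambda\partial f(x)$;

(A2) $\partial(f+g)(x)\subset\partial f(x)+\partial_Cg(x)$.

It is *quasi-homotone* if $\partial d_S(x)\subset\partial f(x)$ whenever $x\in S\subset X$, $f\in\mathcal L(X)$, $f\ge d_S$ and $f=0$ on $S$. It *dominates* $\partial'$ if $\partial'f(x)\subset\overline{\rm co}^*\partial f(x)$ for all $f$ and $x$.

Conditions (A1) and (A2) imply $\varnothing\ne\partial f(x)\subset\partial_Cf(x)$. Condition (A2) holds for every subdifferential contained in $\partial_C$ which has the exact sum rule. The four subdifferentials $\partial_A$ are admissible, because $f^A$ is sublinear in $f$ and $f^A\le f^C$.

The following lemma is the argument of [13, Prop. 4.6], in the form we shall need.

**Lemma 2.4.** *Let $0\in S$ and let $f\in\mathcal L(X)$ satisfy $f\ge d_S$ and $f=0$ on $S$. Given a test sequence $(y_n,t_n)$ at $0$, choose $p_n\in S$ with $\|y_n-p_n\|\le d_S(y_n)+t_n^2$. Then*
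$$\Delta d_S(y_n,t_n,v)\le\Delta f(p_n,t_n,v)+t_n .$$
*Consequently $\partial_B$ and $\partial_C$ are quasi-homotone.*

*Proof.* One has $d_S(y_n+t_nv)\le\|y_n-p_n\|+f(p_n+t_nv)$ and $f(p_n)=0$. Moreover $\|p_n\|\le2\|y_n\|+t_n^2$, so that the types $B$ and $C$ are preserved. □

## 3. Directional notions versus quasi-homotonicity

In this section $X$ is infinite dimensional. By Riesz's lemma there are unit vectors $e_k$ ($k\ge0$) with $\|e_j-e_k\|\ge1$ for $j\ne k$. For every finite dimensional subspace $F$ one has
$$d(e_k,F)\ge1/3\quad\text{for all large }k,\tag{3.1}$$
since otherwise $F$ would contain an infinite bounded $1/3$-separated set.

A *sponge* around $0$ is a set which contains, for each $y\in S_X$, a set $[0,\varepsilon]B[y,\varepsilon]$ with $\varepsilon>0$ depending on $y$. For a continuous sublinear function $p$, recall that $\partial_Cp(0)=\{x^*:x^*\le p\}$. The next theorem does not assume admissibility.

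**Theorem 3.1.** *On an infinite dimensional normed space, no quasi-homotone subdifferential satisfies both of the following conditions for all $f\in\mathcal L(X)$ and all continuous sublinear $p$:*

(D) *if $f=p$ on a sponge around $0$, then $\partial f(0)\subset\partial_Cp(0)$;*

(F) *if $f+p$ attains its minimum at $0$, then $0\in\partial f(0)+\partial_Cp(0)$.*

*Proof.* Suppose $\partial$ has the three properties. Let $v,w\in S_X$ be linearly independent. There is a $1$-Lipschitzian sublinear function $p$ with $p(v)>0$, $p(w)>0$ and $p(v+w)<0$: take a positive multiple of $\lambda d_{\mathbb R(v+w)}-\xi$, where $\xi$ norms $v+w$ and $\lambda$ is large. Fix $\delta\in\,]0,1/2]$ with
$$p(v)\ge\delta,\qquad p(w)\ge\delta,\qquad p(v+w)<-2\delta.$$
Set $e(t):=e_{\lfloor1/t\rfloor}$ and
$$S:=\{0\}\cup\{t(u+\delta e(t)):t>0,\ u\in\{v,w\}\}.$$
Then $p\ge0$ on $S$, so that $d_S+p\ge0$ on $X$. By (F) there is $x^*\in\partial d_S(0)$ with $-x^*\le p$. In particular $x^*(v+w)>2\delta$.

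Given $y\in S_X$, (3.1) yields $t_0>0$ such that $d(e(t),{\rm span}\{y,v,w\})\ge1/3$ for $t<t_0$. Let $0<s<t_0/3$. The distance from $sy$ to $t(u+\delta e(t))$ is at least $s/3$ if $t\le s/3$, at least $\delta t/3$ if $s/3<t<t_0$, and at least $s/2$ if $t\ge t_0$. Thus $d_S(sy)\ge\delta s/9$. Since $d_S$ is $1$-Lipschitzian, $10\delta^{-1}d_S\ge\|\cdot\|$ on a sponge.

For $u\in\{v,w\}$ define
$$p_u(y):=\inf_{t\ge0}(\|y-tu\|+\delta t),\qquad f_u:=\min(p_u,10\delta^{-1}d_S).$$
The function $p_u$ is sublinear and $d_S\le p_u\le\|\cdot\|$. So $f_u\ge d_S$, $f_u=0$ on $S$, and $f_u=p_u$ on a sponge. Quasi-homotonicity and (D) give $x^*(u)\le p_u(u)\le\delta$. Hence $x^*(v+w)\le2\delta$, a contradiction. □

Condition (D) holds whenever $\partial$ has the sum rule, agrees with the subdifferential of convex analysis, and reduces to the Hadamard derivative when that derivative exists. Indeed, a function vanishing on a sponge has Hadamard derivative $0$ at $0$.

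**Corollary 3.2.** *On an infinite dimensional normed space, neither $\partial_M$ nor $\partial_{dirC}$ is quasi-homotone. If the space is also Asplund, neither $\partial_{dirL}$ nor $\partial_{dirL}\cup\partial_F$ is quasi-homotone.*

*Proof.* The derivative $f^{dirC}(0,\cdot)$ depends only on the restriction of $f$ to a sponge, so $\partial_{dirC}$ satisfies (D). If $0$ minimizes $f+p$, then $(f+p)^M(0,\cdot)\ge0$, so $\partial_M$ satisfies (F) by (A2). Since $\partial_M\subset\partial_{dirC}$, both satisfy (D) and (F).

Quasi-homotonicity passes to weak\* closed convex hulls. As $\partial_F\subset\partial_M$, the hull of each of the last two subdifferentials is $\partial_{dirC}$. □

The coincidence of the moderate normal cone with the metric normal cone $\mathbb R_+\partial_Md_E$, left undecided in [13, Section 4], also fails.

**Example.** Let $\xi$ norm $u\in S_X$, let $t_k:=4^{-k}$ and let
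$$E:=\{\xi\le0\}\cup\{t_k(u+e_k/16):k\ge0\}.$$
Since $(e_k)$ has no convergent subsequence, the contingent and incident cones to $E$ at $0$ both equal $\{\xi\le0\}$. By [13, Prop. 3.3], so does the moderate tangent cone, and $N_M(E,0)=\mathbb R_+\xi$. On the other hand, $d_E(t_ku)\le t_k/16$ and $d_E(t_k(u+v/4))\ge3t_k/16$ for every $v\in S_X$. Hence $d_E^M(0,\cdot)\ge\frac12\|\cdot\|$ and $\mathbb R_+\partial_Md_E(0)=X^*$. □

## 4. Enlargements of the moderate subdifferential

In this section $\partial$ is admissible and quasi-homotone. These properties, and domination of any $\partial_A$, pass to the translates of $\partial$. So it suffices to argue at $x=0$.

Let $\sigma(f,\cdot)$ be the support function of $\partial f(0)$. It is sublinear, it is majorized by $f^C(0,\cdot)$, and it is positively homogeneous in $f$. By (A2), $\sigma(f+x^*,v)=\sigma(f,v)+x^*(v)$ for $x^*\in X^*$, and
$$\sigma(g,v)\le\sigma(f,v)\quad\text{if $g-f$ is nonincreasing along $v$.}\tag{4.1}$$

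Quasi-homotonicity will be used only through the following lemma.

**Lemma 4.1.** *Let $0\in S\subset X$, $v\in X$ and $H\in\mathcal L(X)$. If*
$$d_S(p+sv)\le H(p+sv)-H(p)\qquad\forall p\in S,\ s\ge0,$$
*then $\sigma(d_S,v)\le\sigma(H,v)$.*

*Proof.* Set $G(y):=\sup_{s\ge0}(d_S-H)(y+sv)$. By assumption $G=-H$ on $S$. Thus $G$ is a supremum of equi-Lipschitzian functions which is finite at $0$, and so $G\in\mathcal L(X)$. It is nonincreasing along $v$. The function $G+H$ majorizes $d_S$ and vanishes on $S$. Therefore $\sigma(d_S,v)\le\sigma(G+H,v)\le\sigma(H,v)$ by (4.1). □

**Definition 4.2.** Let $v\in S_X$. A test sequence $(y_n,t_n)$ at $0$ is *missed* in the direction $v$ if some $f\in\mathcal L(X)$ satisfies
$$\sigma(f,v)<\liminf_n\Delta f(y_n,t_n,v).$$
It is *strongly missed* in the direction $v$ if there is $h\in\mathcal L(X)$, nondecreasing along $v$, such that $\sigma(h,v)<1$ and
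$$h(y+sv)-h(y)\ge s\quad\text{whenever $s\ge0$ and $y,\,y+sv\in B[y_n,t_n]$ for some $n$.}$$

Both properties pass to subsequences, and the second one passes to smaller balls. The inclusion $\partial_Af(0)\subset\overline{\rm co}^*\partial f(0)$ holds for all $f$ exactly when no test sequence of type $A$ is missed. Our method is to move a missed sequence until it has a type which cannot be missed.

We write $|y|_v:=d(y,\mathbb Rv)$; this is a seminorm. By normalizing a point of least norm on a line parallel to $v$ and distinct from $\mathbb Rv$, we obtain $e\in S_X$ with $|e|_v=1$.

**Lemma 4.3. (Regularization)** *Let $(y_n,t_n)$ be missed in the direction $v$. Along a subsequence, there are points $q_n$ and a constant $\delta>0$ such that $(q_n,\delta t_n)$ is strongly missed in the direction $v$ and $B[q_n,\delta t_n]\subset B[y_n,3t_n]$. If $\inf_n|y_n|_v/t_n>0$, one can take $q_n\in y_n+\mathbb Rv$.*

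*Proof.* For small $c\in\,]0,1]$, the sequence $(y_n\pm ct_ne,t_n)$ is still missed, whatever the signs are. For each $n$, one sign gives $|y_n\pm ct_ne|_v\ge ct_n$. Making this change only if it is needed, and taking a subsequence, we may assume that
$$|y_n|_v\ge ct_n,\qquad|y_{n+1}|_v\le|y_n|_v/2 .$$

Let $f$ be as in Definition 4.2. Add to $f$ a linear functional with a large value at $v$, rescale, and discard finitely many indices. We obtain $h\in\mathcal L(X)$, nondecreasing along $v$, and $\gamma>0$ such that
$$0<\theta:=\sigma(h,v)<1,\qquad\Delta h(y_n,t_n,v)\ge1+\gamma.$$
Let $k$ be a Lipschitz constant of $h$. As in the rising sun lemma, let $s_n$ minimize $s\mapsto h(y_n+sv)-s$ on $[0,t_n]$. This function increases by at least $\gamma t_n$ between $s_n$ and $t_n$, so $t_n-s_n\ge\gamma t_n/k$. With $p_n:=y_n+s_nv$ and $\ell_n:=\min(\gamma/k,c/2)\,t_n$, we get
$$h(p_n+sv)-h(p_n)\ge s\qquad\forall s\in[0,\ell_n].$$
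Lemma 4.1 therefore applies to $H:=h$ and
$$S:=\mathbb R_+v\cup\bigcup_n\big(\{p_n\}\cup(p_n+[\ell_n,+\infty[\,v)\big).$$
It gives $\sigma(d_S,v)\le\theta$.

Comparing the values of $|\cdot|_v$, we see that every point of $S\setminus\{p_n\}$ is at distance at least $\ell_n$ from $p_n$. So $d_S=\|\cdot-p_n\|$ on $B[p_n,\ell_n/2]$. Take $0<\varepsilon<1-\theta$ and $q_n:=p_n+\ell_nv/4$. If $s>0$ and $y,\,y+sv\in B[q_n,\varepsilon\ell_n/8]$, convexity of the norm gives
$$\Delta d_S(y,s,v)\ge\frac{\|y-p_n\|-\|y-q_n\|}{\ell_n/4}\ge1-\varepsilon .$$
Let $\eta$ norm $v$. The function $h':=(d_S+\eta)/(2-\varepsilon)$ is nondecreasing along $v$ and has slope at least $1$ along $v$ in these balls. Moreover $\sigma(h',v)\le(1+\theta)/(2-\varepsilon)<1$. Finally, $q_n$ is within $2t_n$ of the original point $y_n$, and $\varepsilon\ell_n/8\le t_n$. □

**Lemma 4.4. (Transport)** *Let $(q_n,3\ell_n)$ be strongly missed in the direction $v$. Let $z_n^*$ norm $z_n\in S_X$, suppose that $b_n:=z_n^*(v)$ converges to $b$, and let $0\le a<\inf_nb_n$. Set*
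$$q_n':=q_n+\ell_n(v-b_nz_n),\qquad I_n:=[q_n,q_n'],\qquad R_n:=q_n'+\mathbb R_+(v-az_n),$$
*and $S:=\mathbb R_+v\cup\bigcup_n(I_n\cup R_n)$. Suppose that $(\rho_n)\to0_+$, $(\tau_n)\to0_+$ and that the points $y_n:=q_n+\rho_nz_n$ satisfy*
$$d(y_n,S\setminus I_n)\ge\rho_n+2\tau_n.\tag{4.2}$$
*Then $(y_n,\tau_n)$ is missed in the direction $v$.*

*Proof.* Let $h$ be as in Definition 4.2 and let $\theta:=\sigma(h,v)<1$. Choose $\beta>b$ with $a+(\beta-a)\theta<b$. Discarding finitely many indices preserves (4.2), so we may assume that $b_n\le\beta$. Let $\eta$ norm $v$ and set $H:=a\eta+(\beta-a)h$.

We check the assumption of Lemma 4.1. One always has $H(p+sv)-H(p)\ge as$. This suffices for $p\in\mathbb R_+v$ and for $p\in R_n$. Let $p\in I_n$. Following the broken line $I_n\cup R_n$ from $p$, we find a point $p+sv-\psi z_n\in S$ with
$$0\le\psi\le as+(\beta-a)\min(s,\ell_n).$$
Since $p+[0,\ell_n]v\subset B[q_n,3\ell_n]$, the right side is at most $H(p+sv)-H(p)$. Hence $\sigma(d_S,v)\le a+(\beta-a)\theta<b$.

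The functional $z_n^*$ is constant on $I_n$, so $d(y_n+\tau_nv,I_n)\ge\rho_n+b_n\tau_n$. By (4.2), $d(y_n+\tau_nv,S\setminus I_n)\ge\rho_n+\tau_n$. As $d_S(y_n)\le\rho_n$ and $b_n\le1$, we get $\Delta d_S(y_n,\tau_n,v)\ge b_n$. □

**Theorem 4.5. (Minimality of the Treiman subdifferential)** *On a normed space of dimension at least two, every admissible quasi-homotone subdifferential which dominates $\partial_M$ dominates $\partial_B$. Hence $\partial_B$ is the smallest admissible quasi-homotone subdifferential with weak\* closed convex values which contains $\partial_M$.*

*Proof.* The second assertion follows from the first and Lemma 2.4. Suppose that a test sequence $(x_n,t_n)$ of type $B$ is missed in a direction $v$. Keep $v$ and $(t_n)$ fixed. Call a bounded sequence $(u_n)$, indexed by an infinite set of integers, *bad* if $(t_nu_n,\delta t_n)$ is missed in the direction $v$ for some $\delta>0$. Thus $(x_n/t_n)$ is bad. We must produce a convergent bad sequence.

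*Claim. If $(u_n)$ is bad, $|u_n|_v\ge c>0$ and $|w_n|_v\le c/10$, then along a subsequence there is a bad sequence $(u_n')$ with $u_n'\in u_n+w_n+\mathbb Rv$.*

Adding multiples of $v$ to $w_n$, we assume that $\|w_n\|=|w_n|_v=:\mu_n$. If $(\mu_n)\to0$ along a subsequence, then $(u_n+w_n)$ is bad along it, by Lipschitz continuity. So we may assume that $\inf_n\mu_n>0$.

By Lemma 4.3, after taking a subsequence and adding bounded multiples of $v$ to $u_n$, the sequence $(q_n,\delta t_n)$ with $q_n:=t_nu_n$ is strongly missed for some $\delta>0$. We may require that
$$\delta\le\inf_n\mu_n,\qquad|q_{n+1}|_v\le|q_n|_v/4.$$

The functions $\varphi_n(s):=\|w_n+sv\|-\mu_n$ are nonnegative and $1$-Lipschitzian. They vanish at $0$ and satisfy $\varphi_n(s)\ge|s|-c/5$. By Ascoli's theorem we may assume that they converge pointwise to some $\varphi$. Let $s_0$ be the largest zero of $\varphi$ and put
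$$s_1:=s_0+\delta/6,\qquad w_n':=w_n+s_1v,\qquad z_n:=w_n'/\|w_n'\|.$$
Let $z_n^*$ norm $z_n$ and let $b_n:=z_n^*(v)$. Then
$$b_n\delta/6\ge\varphi_n(s_1)-\varphi_n(s_0)\to\varphi(s_1)>0.$$
Since $(\varphi_n(s_0))\to0$, we can take a further subsequence for which $(b_n)$ converges, $\inf_nb_n>0$ and
$$\|w_n'\|\le\mu_n+b_n\delta/4\le5\mu_n/4.\tag{4.3}$$

We apply Lemma 4.4 with $a:=0$, $\ell_n:=\delta t_n/3$ and $\rho_n:=t_n\|w_n'\|$. By (4.3) we have $|z_n|_v\ge4/5$, and
$$d(y_n,R_n)\ge|y_n-q_n'|_v=(\rho_n+b_n\ell_n)|z_n|_v\ge t_n\mu_n+\tfrac4{15}b_n\delta t_n\ge\rho_n+\tfrac1{60}b_n\delta t_n.$$
Every $p\in I_m\cup R_m$ satisfies $|p-q_m|_v\le\ell_m\le|q_m|_v/30$. Consequently $\|p-q_n\|\ge|q_n|_v/2$ when $m\neq n$, and the same holds for $p\in\mathbb R_+v$. Since $\rho_n\le ct_n/8\le|q_n|_v/8$, all these points satisfy
$$\|y_n-p\|\ge|q_n|_v/2-\rho_n\ge\rho_n+ct_n/4.$$
Thus (4.2) holds with $\tau_n:=\delta't_n$ for some $\delta'>0$. As $y_n=t_n(u_n+w_n')$, the bounded sequence $(u_n+w_n')$ is bad. The claim is proved.

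Now take $e\in S_X$ with $|e|_v=1$, and $\xi\in X^*$ with $\|\xi\|=\xi(e)=1$ and $\xi(v)=0$. For small $c\in\,]0,1]$ and suitable signs, the sequence $u_n:=x_n/t_n\pm ce$ is bad and $|\xi(u_n)|\ge c$. Taking a subsequence, and replacing $(e,\xi)$ with $(-e,-\xi)$ if necessary, we have $\xi(u_n)\ge c$. Then $|\cdot|_v\ge c$ on $[u_n,e]+\mathbb Rv$.

Choose an integer $k\ge1$ with $|e-u_n|_v\le kc/10$ for all $n$, and apply the claim $k$ times with $w_n:=(e-u_n)/k$. We obtain a bad sequence contained in the line $e+\mathbb Rv$. Being bounded, it has a convergent subsequence. So a test sequence of type $M$ is missed, a contradiction. □

The theorem shows how completely the agreement with Hadamard derivatives [13, Cor. 4.10] is lost.

**Example.** Let $X$ be infinite dimensional, let $(e_k)$ be as in Section 3, and set
$$g(y):=\sup_k\big(4^{-k-1}-\|y-4^{-k}e_k\|\big)^+.$$
By (3.1), the Lipschitzian function $g$ vanishes near $0$ on every line through $0$. So it has Hadamard derivative $0$ there, and $\partial_Mg(0)=\{0\}$. But $g^B(0,\cdot)=g^C(0,\cdot)=\|\cdot\|$. Hence $\overline{\rm co}^*\partial g(0)$ is the whole dual unit ball for every admissible quasi-homotone $\partial$ dominating $\partial_M$. □

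**Remark.** Condition (A2) cannot be omitted. Set $\partial f(x):=\partial_Bf(x)$ if $x$ minimizes $f$, and $\partial f(x):=\partial_Mf(x)$ otherwise. This subdifferential is quasi-homotone, satisfies (A1) and contains $\partial_M$. The function $-g$ shows that it does not dominate $\partial_B$ in infinite dimensions.

## 5. Enlargements of the directionally limiting subdifferential

On an Asplund space, dominating $\partial_{dirL}$ is the same as dominating $\partial_{dirC}$, by Proposition 2.2. We use $\partial_{dirC}$, which allows any normed space. Set
$$\partial_Qf(x):={\rm co}\big(\partial_Bf(x)\cup\partial_{dirC}f(x)\big).$$
This set is weak\* compact, with support function $\max(f^B(x,\cdot),f^{dirC}(x,\cdot))$. So $\partial_Q$ is admissible and has the exact sum rule. By Proposition 2.2 and Theorem 4.5, *every admissible quasi-homotone subdifferential which dominates $\partial_{dirC}$ dominates $\partial_Q$.*

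**Example.** Let $X$ be infinite dimensional. Take $(x_n)\to0$ in $X\setminus\{0\}$ such that $(x_n/\|x_n\|)$ has no convergent subsequence. Take $r_n>0$ with $(r_n/\|x_n\|)\to0$. Along a subsequence the balls $B[x_n,r_n]$ are disjoint and do not contain $0$. Set
$$g:=\sup_n(r_n-\|\cdot-x_n\|)^+.$$
Since $g(y)=o(\|y\|)$, we have $g^B(0,\cdot)=0$. A sequence converging directionally to $0$ eventually avoids the balls, so $g^{dirC}(0,\cdot)=0$. Thus
$$\partial_Qg(0)=\{0\},\qquad\Delta g(x_n-r_nv,r_n,v)=1\quad\forall v\in S_X.\tag{5.1}$$
In particular $\partial_Cg(0)$ is the dual unit ball, and $\partial_Q\ne\partial_C$. □

To exploit a corner of the norm, we need to be free to choose the direction in which a sequence is missed.

**Lemma 5.1.** *Let $\partial$ be admissible and quasi-homotone. Let $(q_n,r_n)$ be strongly missed in a direction $v$, with $0\notin B[q_n,r_n]$. For every $v'\in S_X$ there is, along a subsequence, a test sequence which is strongly missed in the direction $v'$ and whose balls are contained in the balls $B[q_n,r_n]$.*

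*Proof.* We may assume that $v$ and $v'$ are linearly independent, since the case $v'=-v$ follows in two steps. We may also assume that the balls are disjoint. Put $w:=v'-v$ and $P:={\rm span}\{v,w\}$. Choose $\xi,\eta\in X^*$ with $\xi(v)=\eta(w)=1$ and $\xi(w)=\eta(v)=0$. The Lipschitzian function
$$g_0:=\big(\min(1+\xi+\eta,\ 2-\xi,\ 2-\eta,\ 2-d_P)\big)^+$$
vanishes outside some ball $B[0,K]$ and equals $1+\xi+\eta$ near $0$. Its difference quotients along $v$ and along $w$ are at most $1$. For $n\geq1$ set $g_n(y):=K^{-1}r_n\,g_0(K(y-q_n)/r_n)$, and let $g:=\sup_{n\ge1}g_n$.

Let $h$ be as in Definition 4.2. Each $g_n-h$ is nonincreasing along $v$, both inside and outside $B[q_n,r_n]$. Hence so is $g-h$, and $\sigma(g,v)<1$ by (4.1). Also $\sigma(g,w)\le g^C(0,w)\le1$. For a small $\varepsilon\in\,]0,1/3]$ we get
$$\sigma(g,v')\le\sigma(g,v)+\sigma(g,w)<2=\Delta g(q_n,\varepsilon r_n,v').$$
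It remains to apply Lemma 4.3 to $(q_n,\varepsilon r_n)$. □

**Theorem 5.2. (Nonsmooth norms)** *Suppose the norm of $X$ is not smooth. If $\partial$ is admissible, quasi-homotone and dominates $\partial_{dirC}$, then $\overline{\rm co}^*\partial f(x)=\partial_Cf(x)$ for all $f\in\mathcal L(X)$ and $x\in X$.*

*Proof.* Let $y^*\ne z^*$ both norm $z\in S_X$. They are linearly independent, so there is $v\in S_X$ with $y^*(v)=0<b:=z^*(v)$.

Suppose some test sequence is missed in some direction. By Lemma 4.3, some test sequence is strongly missed. Any ball $B[q,r]$ contains the two balls $B[q\pm\frac23rz,\frac13r]$, and $y^*$ has no zero on at least one of them. Pass to these smaller balls and to a subsequence. Changing the signs of $z,y^*,z^*,v$ together if necessary, we may assume that $y^*>0$ on all the balls.

Lemma 5.1 now provides a sequence $(q_n,3\ell_n)$, strongly missed in the direction $v$, with $\alpha_n:=y^*(q_n)>3\ell_n$. Put $\rho_n:=\|q_n\|^{1/2}$ and take a subsequence with
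$$\alpha_{n+1}+\rho_{n+1}\le\alpha_n/4.$$
We use Lemma 4.4 with $z_n:=z$, $z_n^*:=z^*$ and $a:=0$. We have $y^*(y_n)=\alpha_n+\rho_n$, whereas

- $y^*=\alpha_n-b\ell_n$ on $R_n$;
- $y^*\le\alpha_n/4$ on $\mathbb R_+v$ and on $I_m\cup R_m$ for $m>n$;
- $y^*\ge\frac23\alpha_m\ge\frac83(\alpha_n+\rho_n)$ on $I_m\cup R_m$ for $m<n$.

So (4.2) holds with $\tau_n:=b\ell_n/2$, and $(y_n,\tau_n)$ is missed. But $(y_n/\rho_n)\to z$ and $\tau_n\le\|q_n\|=\rho_n^2$. This test sequence is therefore of type $dirC$, a contradiction. □

Recall that the norm is *uniformly Gâteaux differentiable* if, for each $v\in X$,
$$\omega_v(\tau):=\sup_{z\in S_X}\tau^{-1}\big(\|z+\tau v\|+\|z-\tau v\|-2\big)\to0\quad\text{as }\tau\to0_+.$$
The first half of the next proof uses the one-sided regularity which such norms give to distance functions off the set. That idea is due to Borwein, Fitzpatrick and Giles [3].

**Theorem 5.3. (Uniformly Gâteaux differentiable norms)** *If the norm of $X$ is uniformly Gâteaux differentiable, then $\partial_Q$ is quasi-homotone. The converse holds when $X$ is infinite dimensional.*

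*Proof.* Let $S$ and $f$ be as in Lemma 2.4 and let $v\in X$. We know that $d_S^B(0,v)\le f^B(0,v)$. Let $(y_n,t_n)$ be of type $dirC$, with $(\Delta d_S(y_n,t_n,v))\to L$. We must show that $L\le\max(f^B(0,v),f^{dirC}(0,v))$.

Take $p_n$ as in Lemma 2.4 and put $\rho_n:=\|y_n-p_n\|$. If $(\rho_n/\|y_n\|)\to0$ along a subsequence, then $(p_n,t_n)$ is of type $dirC$ along it, and $L\le f^{dirC}(0,v)$.

Otherwise $(\|y_n\|/\rho_n)$ is eventually bounded and $(t_n/\rho_n)\to0$. Set $z_n:=(y_n-p_n)/\rho_n$ and fix $\tau>0$. For large $n$, convexity of the norm gives
$$\begin{aligned}\Delta d_S(y_n,t_n,v)&\le\tau^{-1}(\|z_n+\tau v\|-1)+t_n\\&\le\tau^{-1}(1-\|z_n-\tau v\|)+\omega_v(\tau)+t_n\\&\le\Delta d_S(y_n-\tau\rho_nv,\tau\rho_n,v)+\frac{t_n^2}{\tau\rho_n}+\omega_v(\tau)+t_n .\end{aligned}$$
The last test sequence is of type $B$. So $L\le f^B(0,v)+\omega_v(\tau)$, and we let $\tau\to0_+$.

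For the converse, let $X$ be infinite dimensional and let $\partial_Q$ be quasi-homotone. The preceding results then apply to $\partial:=\partial_Q$. By (5.1) and Theorem 5.2, the norm is smooth. Suppose it is not uniformly Gâteaux differentiable. There are $v,w_n\in S_X$, $\varepsilon>0$ and $(s_n)\to0_+$ with
$$\|w_n+s_nv\|+\|w_n-s_nv\|\ge2+\varepsilon s_n.$$
Let $z_n^*$ norm $w_n+s_nv$, let $y_n^*$ norm $w_n-s_nv$, and put $z_n:=(w_n+s_nv)/\|w_n+s_nv\|$. Then
$$z_n^*(v)-y_n^*(v)\ge\varepsilon,\qquad\kappa_n:=1-y_n^*(z_n)\to0 .$$
Replacing $v$ with $-v$ exchanges the roles of the two functionals. So, along a subsequence, we may assume that $b_n:=z_n^*(v)\to b\ge\varepsilon/2$. Set $a:=b-\varepsilon/2$. From now on we discard finitely many indices whenever needed. In particular,
$$0\le a<\inf_nb_n,\qquad y_n^*(v-az_n)\le0.\tag{5.2}$$

The sequence $(z_n)$ has no convergent subsequence. Otherwise a weak\* cluster point of the corresponding pairs $(z_n^*,y_n^*)$ would give two distinct functionals norming the limit.

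Fix $u\notin\mathbb Rv$. It follows that $d(z_n,{\rm span}\{u,v\})\ge\gamma$ for some $\gamma>0$. For $y=u+\mu v+\nu z_n$ we get $|\nu|\le\|y\|/\gamma$, hence $|u|_v\le(1+1/\gamma)\|y\|$. After multiplying $u$ by a large constant, we therefore have
$$d(u,P_n)\ge3,\qquad\text{where }P_n:={\rm span}\{v,z_n\}.$$

Put $\rho_n:=1/n!$, $x_n:=\rho_n(u-z_n)$ and $r_n:=(\sqrt{\kappa_n}+1/n)\rho_n$. These data are as in the last example. By (5.1) and Lemma 4.3, along a subsequence there is $(q_n,3\ell_n)$, strongly missed in the direction $v$, such that $\|q_n-x_n\|\le4r_n$ and $\ell_n/r_n$ is constant.

Consider the set $S$ of Lemma 4.4 and the points $y_n:=q_n+\rho_nz_n$. We have $\|y_n-\rho_nu\|\le4r_n$ and $I_m\cup R_m\subset q_m+P_m$. So, for $m\ne n$,
$$d(y_n,I_m\cup R_m)\ge3|\rho_n-\rho_m|-4r_n-4r_m\ge2\rho_n.$$
Similarly $d(y_n,\mathbb Rv)\ge3\rho_n-4r_n\ge2\rho_n$. Finally, (5.2) and the relation $\kappa_n\rho_n=o(\ell_n)$ give
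$$d(y_n,R_n)\ge y_n^*(y_n-q_n')\ge(1-\kappa_n)(\rho_n+b_n\ell_n)-(b_n-\varepsilon)\ell_n\ge\rho_n+\varepsilon\ell_n/2 .$$
By Lemma 4.4, $(y_n,\varepsilon\ell_n/4)$ is missed. It is of type $dirC$, since $(y_n/\rho_n)\to u$ and $(\ell_n/\rho_n)\to0$. This contradicts $\partial_{dirC}\subset\partial_Q$. □

Combining these theorems with Proposition 2.2, Lemma 2.4 and Theorem 4.5, we obtain the following statement.

**Corollary 5.4.** *Let $X$ be an Asplund space of dimension at least two. Among the admissible quasi-homotone subdifferentials with weak\* closed convex values which contain $\partial_{dirL}$, the smallest is*

(a) *$\overline{\rm co}^*(\partial_B\cup\partial_{dirL})$ if the norm is uniformly Gâteaux differentiable;*

(b) *$\partial_C$ if the norm is not smooth.*

Case (a) covers $\ell_p$ for $1<p<\infty$, where the answer is strictly smaller than $\partial_C$. Case (b) covers $c_0$. It also covers $\ell_2$ with the norm $\|x\|_2+\varepsilon|x_1|$, for every $\varepsilon>0$. So the gain over Clarke's subdifferential can be destroyed by an arbitrarily small change of norm, whereas the answer in Theorem 4.5 is the same for all equivalent norms.

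**Questions.** 1) Suppose $X$ is infinite dimensional and its norm is smooth but not uniformly Gâteaux differentiable. By Theorem 5.3 the lower bound $\partial_Q$ is not attained. What is the best bound?

2) Our lower bounds concern weak\* closed convex hulls. Are there nonconvex versions, with the limiting subdifferential in place of $\partial_C$ in (A2) and in Theorem 5.2?
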